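# Validity of the generalized Wendland model with negative smoothness: a short proof and a correction in dimension one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bevilacqua, Emery and Faouzi stated validity conditions in $\mathbb R^d$ for the generalized Wendland correlation model with smoothness $-1/2<\kappa<0$ and shape parameter $\mu$. We give a short, self-contained proof that the model is valid for $d\ge2$ if and only if $\mu\ge(d+1)/2+\kappa$, and that it is valid for $d=1$ if $\mu\ge(\sqrt{8\kappa+9}-1)/2$. One differential identity replaces the Bessel expansions and hypergeometric transformations behind the known proof. The original theorem also asserts that the bound for $d=1$ is necessary, a claim later withdrawn and listed as open. We show that this claim is false for every $\kappa\in(-1/2,0)$. The true threshold lies strictly between $1+\kappa$ and that bound; we do not find a closed form for it.

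**Keywords and phrases:** Compact support, hypergeometric function, positive semidefiniteness, third-order differential equation.

## 1. Introduction

Compactly supported correlation functions give Gaussian random fields sparse covariance matrices. The generalized Wendland ($\mathcal{GW}$) family combines this feature with a continuous smoothness parameter $\kappa$. Its shape parameter $\mu$ must be large enough for the model to be valid, that is, positive semidefinite in $\mathbb R^d$. For $\kappa\ge0$ the exact condition is $\mu\ge(d+1)/2+\kappa$ [11, 17].

Bevilacqua, Emery and Faouzi [4] extended the family to $-1/2<\kappa<0$, the range that corresponds to the roughest Matérn fields. Their Theorem 1 states that the same condition is necessary and sufficient when $d\ge2$, and that for $d=1$ it must be replaced by

$$\mu\ge\mu_0(\kappa):=\frac{\sqrt{8\kappa+9}-1}{2}.$$

Their proof writes the spectral density as a ${}_1F_2$ function and quotes two theorems about its sign.

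The difficulty lies in those two theorems. Necessity comes from [7], which uses the asymptotic expansion of ${}_1F_2$ at infinity. Sufficiency comes from [6], which rests on Gasper's expansion in squares of Bessel functions [10]. For $d\ge2$ it reduces to a conjecture of Askey [2], proved by Fields and Ismail [9]. The shortest route we know there evaluates Gasper's coefficients by Saalschütz's formula [7, Theorem 5.1]. For $d=1$ the coefficients are terminating ${}_4F_3$ series. They are converted into ${}_7F_6$ series by Whipple's transformation and then estimated in two cases, one of which required a correction in 2026 (see [5, Section 1]).

There is also a problem with the statement. For $d=1$, the argument in [4] shows only that $\mu\ge1+\kappa$ is necessary. This is acknowledged in [3, Section 2], where the necessity of $\mu\ge\mu_0(\kappa)$ is called an open problem.

This paper proves every true assertion of [4, Theorem 1] by elementary means and disproves the remaining one. We attach to the spectral density a quadratic expression $Q$ that is nonpositive at each of its zeros and has a simple derivative. For $d\ge2$, one integration by parts then excludes zeros. For $d=1$, a comparison with an arcsine does so. The same identity shows that $\mu_0(\kappa)$ is never the threshold.

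Several ingredients are borrowed. Quadratic expressions of this type are classical for third-order equations and go back to Mammana [14]; see [12, 13]. Our $Q$ is tuned to vanish on the first term of Gasper's expansion, with the Bessel order chosen in [6]. The angle used for $d=1$ is a Prüfer angle. The spectral formula is known [8, 17], and the Laplace transform is the setting of [2, 9] and of Moak's study of the same positivity problem [15]. We reprove both formulas. To our knowledge, identity (3.2) and its use here are new.

Section 2 recalls the model, and Section 3 states the results and the identity. Section 4 gives an explicit counterexample, and Section 5 concludes. All proofs are in Appendix A.

## 2. The generalized Wendland correlation model

Let $\Phi_d$ be the class of continuous functions $\phi:[0,\infty)\to\mathbb R$ such that $\phi(0)=1$ and $\phi(\|\cdot\|)$ is positive semidefinite on $\mathbb R^d$. Throughout, $-1/2<\kappa<0$ and $\mu,\beta>0$. The model vanishes for $x\ge\beta$, and for $0\le x<\beta$ it is

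$$\mathcal{GW}_{\kappa,\mu,\beta}(x)=M\Big(1-\frac{x^2}{\beta^2}\Big)^{\kappa+\mu}{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\kappa+\mu+1;1-\frac{x^2}{\beta^2}\Big),\tag{2.1}$$

where

$$M=\frac{\Gamma(\kappa)\Gamma(2\kappa+\mu+1)}{\Gamma(2\kappa)\Gamma(\kappa+\mu+1)2^{\mu+1}}>0.$$

Assuming $\mu>0$ loses nothing, because for $\mu\le0$ the expression (2.1), when defined, is unbounded near $\beta$. Validity does not depend on $\beta$, so our results also cover the rescaled model $\mathcal{RGW}$ of [4].

Besides the beta integral and the duplication formula, we use two classical results.

* **Bochner's theorem** [16, Chapter 6]. A continuous, integrable, even function on $\mathbb R^d$ is positive semidefinite if and only if its Fourier transform is nonnegative.
* **Gauss's sum** [1, 15.1.20]. If $A,B>0$ and $C>A+B$, then
$${}_2F_1(A,B;C;1)=\frac{\Gamma(C)\Gamma(C-A-B)}{\Gamma(C-A)\Gamma(C-B)}.$$

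Put

$$a=\frac{d+1}2+\kappa,\qquad p=2a+\mu,$$

and define the even entire function

$$f(z)=\sum_{n=0}^\infty\frac{(-1)^n(a)_n}{n!\,(p)_{2n}}\,z^{2n}={}_1F_2\Big(a;\frac p2,\frac{p+1}2;-\frac{z^2}4\Big).\tag{2.2}$$

Up to scaling, $f$ is the spectral density of the model. The function $f$ and its derivatives are jointly continuous in $\mu$ and $z$. Note that $a>1$ when $d\ge2$, whereas $1/2<a<1$ when $d=1$.

**Lemma 1.** *The model $\mathcal{GW}_{\kappa,\mu,\beta}$ belongs to $\Phi_d$ if and only if $\kappa+\mu>0$ and $f\ge0$ on $[0,\infty)$. Moreover, for $\operatorname{Re}s>0$ and with principal powers,*

$$\frac1{\Gamma(p)}\int_0^\infty e^{-sz}z^{p-1}f(z)\,dz=G(s):=s^{-\mu}(1+s^2)^{-a}.\tag{2.3}$$

The requirement $\kappa+\mu>0$ holds automatically when $\mu\ge a$, since then $\kappa+\mu\ge2\kappa+1$.

## 3. The validity conditions and their correction

### 3.1. Necessary and sufficient conditions

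The first theorem contains all of [4, Theorem 1] except the necessity of $\mu\ge\mu_0(\kappa)$.

**Theorem 1.** *Let $-1/2<\kappa<0$ and $\mu,\beta>0$.*

1. *For $d\ge2$, $\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_d$ if and only if $\mu\ge(d+1)/2+\kappa$.*
2. *For $d=1$, $\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_1$ if $\mu\ge\mu_0(\kappa)$, and only if $\mu\ge1+\kappa$.*

The omitted assertion is false. The second theorem replaces it.

**Theorem 2.** *For each $\kappa\in(-1/2,0)$ there is a number $\mu_*(\kappa)$ with*

$$1+\kappa<\mu_*(\kappa)<\mu_0(\kappa)$$

*such that $\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_1$ if and only if $\mu\ge\mu_*(\kappa)$.*

The existence of a threshold and the lower inequality also follow from [7, Lemma 3.1 and Theorem 5.1]. The upper inequality answers the question in [3]. It could also be extracted from the strict positivity proved in [6], together with asymptotics that are uniform in $\mu$. Our proof uses none of these results.

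### 3.2. A differential identity

Set $k=p-a$ and $m=p+a$, and define

$$Q=2ff''-f'^2+f^2+\frac{2k}{z}ff',\qquad S=(\mu-a)(f^2+f'^2)+\frac{2a(1-a)}{z}ff'.$$

Both functions are entire, because $f$ is even. At a positive zero of $f$ we have $Q=-f'^2$. Therefore

$$z>0\ \text{ and }\ Q(z)>0\quad\Longrightarrow\quad f(z)\ne0.\tag{3.1}$$

**Lemma 2.** *For $z>0$,*

$$z^mQ(z)=\int_0^z t^{m-1}S(t)\,dt.\tag{3.2}$$

To see where $Q$ comes from, write $f=v^2$. Then $Q=4v^3(v''+kv'/z+v/4)$, so $Q$ measures how far $\sqrt f$ is from solving a Bessel equation. This interpretation is not needed in the proofs.

In dimension one, the identity gives a test on a bounded interval.

**Lemma 3.** *Let $d=1$. Suppose that*

$$3(\mu-a)>a(1-a),\qquad f>0\text{ on }[0,3],\qquad Q(3)>0.\tag{3.3}$$

*Then $f>0$ on $[0,\infty)$, and $\mathcal{GW}_{\kappa,\mu,\beta}\in\Phi_1$.*

## 4. A numerical example

The following counterexample can be checked by hand. The proofs of the theorems do not depend on it.

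**Example 1.** *The model $\mathcal{GW}_{-0.4,\,0.7,\,\beta}$ belongs to $\Phi_1$, although $0.7<\mu_0(-0.4)=0.704\ldots$*

Here $a=0.6$, $p=1.9$ and $k=1.3$. The first condition in (3.3) reads $0.3>0.24$. Next, $f(z)=\sum_n(-1)^nt_n(z/3)^{2n}$, where

$$t_0=1,\qquad \frac{t_{n+1}}{t_n}=\frac{9(n+0.6)}{(n+1)(2n+1.9)(2n+2.9)}<1.$$

Hence $f\ge1-t_1=11/551>0$ on $[0,3]$. Summing the alternating series for $f$, $f'$ and $f''$ through $n=8$ gives

$$f(3)=0.32602,\qquad f'(3)=-0.28275,\qquad f''(3)=0.08365,$$

each with an error below $10^{-5}$. It follows that $Q(3)>0.0009$, so Lemma 3 applies.

## 5. Conclusions

For $-1/2<\kappa<0$, the sufficient conditions of [4] follow from the single identity (3.2), and necessity for $d\ge2$ follows from comparing two values of a Laplace transform. Every parameter value declared valid in [4] is indeed valid.

In dimension one, the bound $\mu_0(\kappa)$ marks the point where $Q(0)$ changes sign, but the model remains valid slightly below it. An explicit description of the exact threshold $\mu_*(\kappa)$ is left open.

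## Appendix A

### A.1. Proof of Lemma 1

Write $\phi=\mathcal{GW}_{\kappa,\mu,1}$ and $c=\kappa+\mu+1>0$. The series in (2.1) has positive terms, and it converges at $x=0$ because $\kappa>-1/2$. Gauss's sum and the duplication formula give $\phi(0)=1$. Thus $\phi$ is nonnegative, integrable, and continuous on $[0,1)$. It is continuous at $1$ exactly when $\kappa+\mu>0$.

Substitute $u=1-x^2$, integrate term by term, and apply Gauss's sum. For $n\ge0$,

$$\begin{aligned}\int_0^1x^{2n+d-1}\phi(x)\,dx&=\frac M2\,B\Big(n+\frac d2,c\Big)\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;c+n+\frac d2;1\Big)\\&=\frac{M\,\Gamma(c)\,\Gamma(n+\frac d2)\,\Gamma(n+a)}{2\,\Gamma(n+\frac p2)\,\Gamma(n+\frac{p+1}2)}.\end{aligned}$$

This equals $4^n(d/2)_n(a)_n/(p)_{2n}$ times its value at $n=0$. At a frequency of norm $z$, the Fourier transform of $\phi(\|\cdot\|)$ is a positive constant times

$$\int_0^1\sum_{n=0}^\infty\frac{(-z^2x^2/4)^n}{n!\,(d/2)_n}\;x^{d-1}\phi(x)\,dx.$$

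It is therefore a positive multiple of $f(z)$, and Bochner's theorem gives the first assertion.

Since $\phi\ge0$, we also have $|f|\le f(0)=1$ on the real line. Both sides of (2.3) are thus analytic for $\operatorname{Re}s>0$. For real $s>1$, termwise integration turns the left side into

$$\sum_{n=0}^\infty\frac{(-1)^n(a)_n}{n!}s^{-p-2n}=s^{-p}(1+s^{-2})^{-a}=G(s).$$

Analytic continuation completes the proof. ∎

### A.2. Proof of Lemma 2

The operator $z^2D^3+2pzD^2+p(p-1)D$, with $D=d/dz$, maps $z^j$ to $j(p+j-1)(p+j-2)z^{j-1}$. Comparing coefficients in (2.2) therefore gives

$$z(f'''+f')+2pf''+\frac{p(p-1)}{z}f'+2af=0.$$

Differentiate $Q$ and use this equation to eliminate $f'''+f'$:

$$\begin{aligned}zQ'&=2zf(f'''+f')+2k(f'^2+ff'')-\frac{2k}zff'\\&=-2mff''+2kf'^2-4af^2-\frac{2\big(k+p(p-1)\big)}{z}ff'.\end{aligned}$$

Adding $mQ$ cancels the term in $ff''$. Since

$$2k-m=m-4a=\mu-a,\qquad mk-k-p(p-1)=a(1-a),$$

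we obtain $zQ'+mQ=S$. Multiply by $z^{m-1}$ and integrate from $0$. ∎

### A.3. Proof of Theorem 1

By Lemma 1, it suffices to study the sign of $f$.

**Necessity, for every $d$.** If $f\ge0$, then (2.3) gives $|G(\varepsilon+i)|\le G(\varepsilon)$ for $\varepsilon>0$. As $\varepsilon\downarrow0$, the left side is asymptotic to $(2\varepsilon)^{-a}$ and the right side to $\varepsilon^{-\mu}$. Hence $\mu\ge a$.

**Sufficiency for $d\ge2$.** Here $\mu\ge a>1$, so $m=3a+\mu>4$. Suppose that $f(z)=0$ for some $z>0$. Integrating the term $2ff'=(f^2)'$ by parts in (3.2) gives

$$-z^mf'(z)^2=(\mu-a)\int_0^zt^{m-1}(f^2+f'^2)\,dt+a(a-1)(m-2)\int_0^zt^{m-3}f^2\,dt.$$

The left side is nonpositive and the right side is positive, a contradiction. Since $f(0)=1$, we conclude that $f>0$.

**Sufficiency for $d=1$.** Here $1/2<a<1$, and $\mu_0=\mu_0(\kappa)$ is the positive root of $\mu(\mu+1)=2a$. In particular, $a<\mu_0<1$. Put $\rho=k+1=a+\mu+1$. Expanding the products shows that

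$$\tau:=\mu(\mu+1)-2a=p(p+1)-4a\rho=(\mu-a)\rho-a(1-a).\tag{A.1}$$

Assume first that $\mu>\mu_0$, so that $\tau>0$. From $f''(0)=-2a/(p(p+1))$ we get

$$Q(0)=1+2\rho f''(0)=\frac{\tau}{p(p+1)}>0.$$

Let $[0,z_0)$, with $z_0\le\infty$, be the largest interval of this form on which $Q>0$. By (3.1), $f>0$ there, so we may define

$$\theta=-2\arctan(f'/f)\in(-\pi,\pi).$$

Since $\sin\theta=-2ff'/(f^2+f'^2)$ and $\theta'=2(f'^2-ff'')/(f^2+f'^2)$,

$$\frac{Q}{f^2+f'^2}=1-\theta'-k\,\frac{\sin\theta}z,\qquad \frac{S}{f^2+f'^2}=\mu-a-a(1-a)\frac{\sin\theta}{z}.\tag{A.2}$$

We claim that

$$\theta(z)<\arcsin(z/\rho)\qquad\text{for }0<z<\min(z_0,\rho).$$

This holds near $0$, because $\theta(0)=0$ and $\theta'(0)=-2f''(0)<1/\rho$. At a first point of equality we would have $\theta'\ge(\rho^2-z^2)^{-1/2}>1/\rho$. At the same point, $Q>0$ and (A.2) would give $\theta'<1-k/\rho=1/\rho$. This contradiction proves the claim.

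As $\theta>-\pi$, the claim implies $\sin\theta\le z/\rho$ on $(0,z_0)$, the inequality being trivial for $z\ge\rho$. By (A.1) and (A.2),

$$S\ge\frac\tau\rho\,(f^2+f'^2)>0\qquad\text{on }(0,z_0).$$

If $z_0$ were finite, (3.2) would give $Q(z_0)>0$, contrary to the choice of $z_0$. Hence $f>0$ and $S>0$ on $(0,\infty)$.

Finally, letting $\mu\downarrow\mu_0$ yields

$$f\ge0\ \text{ and }\ S\ge0\ \text{ on }(0,\infty)\qquad\text{when }\mu=\mu_0.\tag{A.3}$$

This completes the proof. ∎

### A.4. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Since $2|ff'|\le f^2+f'^2$,

$$S\ge\Big(\mu-a-\frac{a(1-a)}3\Big)(f^2+f'^2)\qquad\text{for }z\ge3.\tag{A.4}$$

By (3.2) and (3.3), $z^mQ$ is positive at $3$ and nondecreasing afterwards. By (3.1), $f$ has no zero in $[3,\infty)$. Thus $f>0$ on $[0,\infty)$, and Lemma 1 applies because $\mu>a$. ∎

**Proof of Theorem 2.** Fix $\kappa$, take $d=1$, and write $f_\mu$ for $f$. Let $V$ be the set of $\mu>0$ for which $f_\mu\ge0$. By Section A.3, $V$ is a nonempty subset of $[a,\infty)$, so by Lemma 1 it is the set of valid shape parameters. It is closed by continuity in $\mu$. For $\eta>0$, termwise integration gives

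$$f_{\mu+\eta}(z)=\frac1{B(p,\eta)}\int_0^1t^{p-1}(1-t)^{\eta-1}f_\mu(zt)\,dt.$$

Hence $V=[\mu_*,\infty)$ for some $\mu_*\ge a$.

*The upper inequality.* Take $\mu=\mu_0$. Then (A.1) gives $(\mu-a)\rho=a(1-a)$ with $\rho<3$, so the first condition in (3.3) holds. By (A.4), the entire function $S$ is not identically zero, and by (A.3) it is nonnegative on $(0,\infty)$. Identity (3.2) then gives $Q>0$ on $(0,\infty)$, and (3.1) gives $f>0$.

Thus all three conditions in (3.3) hold at $\mu_0$. They are strict, and $[0,3]$ is compact, so they also hold for all $\mu$ close to $\mu_0$. Lemma 3 yields $\mu_*<\mu_0$.

*The lower inequality.* Suppose that $\mu=a$ and $f\ge0$. For $N\ge2$, the Fejér kernel $K_N(t)=\sum_{|n|<N}(1-|n|/N)e^{-int}$ is nonnegative. Integrating $K_N(z+t)$ against $e^{-\varepsilon z}z^{p-1}f(z)$ and using (2.3), we find

$$\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)e^{-int}\,G(\varepsilon+in)\ge0.$$

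As $\varepsilon\downarrow0$, the quantity $\varepsilon^aG(\varepsilon+in)$ tends to $1$ for $n=0$, to $2^{-a}e^{\mp i\pi a}$ for $n=\pm1$, and to $0$ otherwise. Choosing $t=\pi(1-a)$ gives $1\ge(1-1/N)2^{1-a}$. This fails for large $N$, because $a<1$. Hence $\mu_*>a=1+\kappa$. ∎
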